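\documentclass[reqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,booktabs,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Honest Confidence Intervals for Regression Trees:\\ Optimal Length and a Transition at Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree ensembles are widely used to estimate a regression function, and several methods attach a confidence interval to the estimate at a future design point. This paper asks how short such an interval can be if it must keep its nominal coverage for every regression tree with at most $K$ leaves. The answer depends on how the number $p$ of features compares with $\log K$. For fixed $p$, the optimal length at a small tree is of order $K^{1/4}(\log K)^{(p-1)/4}n^{-1/2}$, and the exponent $1/4$ persists if and only if $p=o(\log K)$. In this regime intervals can adapt to the size of the tree, and they can shrink while guarding against trees with almost $n^2$ leaves. Once $p\ge 33\log_2K$, the optimal length is of order $(K\log p/n)^{1/2}$, even when the regression function is constant. The upper bounds are attained by a method that can be wrapped around any estimator. It has finite sample coverage under unknown symmetric unimodal noise, with no condition on the sizes of the leaves or the jumps. The high-dimensional lower bound uses a random tree whose leaf values are chosen by vector balancing.
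\end{abstract}
{\bf Keywords:} adaptive inference, additive regression trees, minimax lower bounds, random forests, vector balancing

\section{Introduction}
Regression trees and their ensembles are standard tools for prediction. Let $(\bX_i,Y_i)$, $i=1,\ldots,n$, be independent observations from the model
\begin{equation}\label{model}
Y=f(\bX)+\epsilon,\qquad \bX\in[0,1]^p,
\end{equation}
and let $\bX^*$ be an independent future design point. Methods such as random forests \citep{breiman} and Bayesian additive regression trees \citep{chipman} often estimate $f(\bX^*)$ well. A confidence interval for $f(\bX^*)$ is harder to obtain, because the bias of the ensemble is unknown.

Several approaches have been proposed. \citet{whe} and \citet{mentch} estimate the sampling variability of a forest, which gives an interval for its expected prediction. \citet{wa} and \citet{cku} reach $f$ itself by assuming that it is smooth and making the bias negligible. \citet{castillo} obtain adaptive bands from Bayesian CART in one dimension under a self-similarity condition.

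\citet{whl} take a different starting point. They assume that $f$ is itself a tree, and use generalized fiducial inference to weight the members of an honest forest. They prove that the weights concentrate on the smallest true trees in the forest, provided that it contains one and that the wrong trees are well separated from $f$. Coverage of $f(\bX^*)$ is studied by simulation, with $p$ between $2$ and $500$. Their leaf values are perturbed by the full noise standard deviation, so the intervals do not shrink as $n$ grows. This leaves a basic question about their model. If all that is known is that $f$ is a tree with at most $K$ leaves, how short can a valid interval be when $f$ turns out to be simple?

This paper answers the question up to constant factors for fixed $p$ and for $p\ge33\log_2K$, and shows that the change between the two answers occurs when $p$ is of order $\log K$. Table~\ref{summary} summarizes the results. In low dimension, one can certify the accuracy of an estimate at roughly the square root of the cost of estimating a $K$-leaf tree. In high dimension this saving disappears. The upper bounds hold around an arbitrary estimator, whose error is simply added to the length. To our knowledge, neither the rates nor the transition were known before.

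\begin{table}[htbp]
\centering
\caption{Optimal length, at a small tree, of an interval that is valid for all trees with $K$ leaves. Lengths are truncated at one.}
\label{summary}
\begin{tabular}{l|ll}
\toprule
dimension & order of the optimal length & shrinking is possible\\
\midrule
$p$ fixed & $K^{1/4}(\log K)^{(p-1)/4}\,n^{-1/2}$ & iff $K(\log K)^{p-1}=o(n^2)$\\
$p=o(\log K)$ & $K^{1/4+o(1)}\,n^{-1/2}$ & for $K\le n^a$ with any $a<2$\\
$p\ge33\log_2K$ & $(K\log p)^{1/2}\,n^{-1/2}$ & iff $K\log p=o(n)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:honest} gives background on honest confidence intervals. The method is developed in Section~\ref{sec:method}, and the main theorems are stated in Section~\ref{sec:theory}. Section~\ref{sec:ext} treats existing procedures, sparse trees and sums of trees. Section~\ref{sec:conclude} concludes, and the appendix contains all proofs.

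\section{Honest Confidence Intervals}\label{sec:honest}
The word honest has two meanings in this area. A tree is honest if the responses used in its leaves are not used to place its splits. Following \citet{li}, a possibly randomized interval $I(\cdot)$ is honest over a class of models if
\begin{equation}\label{cover}
P\{f(\bX^*)\in I(\bX^*)\}\ge1-\alpha
\end{equation}
for every model in the class. The probability is over both the data and $\bX^*$, which is the criterion used in the experiments of \citet{whl}. We fix $\alpha\in(0,1/2)$ and measure length by
\[
\len(I)=\E\min\{1,|I(\bX^*)|\}.
\]

Some structural assumption is necessary. Without one, honest intervals for a conditional mean or median cannot shrink when the features are continuous \citep{barber,medarametla}. In a known linear space of dimension $K$, the radius of an honest confidence ball can be as small as $K^{1/4}n^{-1/2}$, and it is attained by estimating the squared error of a preliminary estimator \citep{li,baraud,robins}. \citet{cai} develop a related theory of average coverage for smooth functions. In sparse linear regression, on the other hand, adaptation is much more restricted \citep{nickl}.

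The closest result to ours is that of \citet{lee}. When $\bX$ takes $K$ roughly equally likely values, they show that the optimal length for \eqref{cover} is the error of the center plus $K^{1/4}n^{-1/2}$. This corresponds to a tree whose partition is known. A square root of $K$ also appears in property testing of noiseless decision trees \citep{kearns}; see \citet{blais} for distribution-free lower bounds. Logarithmic factors similar to ours arise in signal detection over tensor product spaces \citep{stepanova}.

When the partition is unknown, the $K$-leaf trees form an infinite union of $K$-dimensional spaces. It is not clear in advance whether this union behaves like one linear space or like a sparse model. We shall see that both behaviors occur.

\section{Methodology}\label{sec:method}
Let $\cT_K$ be the set of functions that are constant on the leaves of a binary tree with at most $K$ leaves. The splits have the form $x_j\le t$, with arbitrary $j$ and $t$. Put $\beta=\alpha/4$.

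The data are divided into four parts of size $n_0=\lfloor n/4\rfloor$. The first part is used to fit any estimator $\hat f$, for example a random forest. To break ties, each observation receives an independent uniform variable $V_i$ on $[0,1]$, and we write $\bZ_i=(\bX_i,V_i)$. Points are always compared by a feature, or by $\hat f$, first and by $V$ second.

\subsection{From Residual Signs to a Confidence Interval}
Suppose that the noise is symmetric and unimodal. Let $r=f-\hat f$ and $H(t)=P(|\epsilon|\le t)$. Given $\hat f$, the sign $S=\sign\{Y-\hat f(\bX)\}$ has conditional mean
\begin{equation}\label{m}
m(\bX)=\sign\{r(\bX)\}\,H(|r(\bX)|).
\end{equation}
Thus $|m|$ measures the error of $\hat f$ in quantiles of the noise.

We call a statistic $\delta>0$, computed from the first three parts, a {\em certificate} if the following holds with probability at least $1-2\beta$. There is a set $\cG$, which may depend on $f$ and on the first two parts, such that a fresh point $\bZ=(\bX,V)$ satisfies
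\begin{equation}\label{cert}
P(\bZ\notin\cG)\le\beta,\qquad \E\{|m(\bX)|1_{\cG}(\bZ)\}\le\delta .
\end{equation}
Given a certificate, let $w$ be the $\kappa$-th smallest of the absolute residuals $|Y_i-\hat f(\bX_i)|$ in the fourth part, where $\kappa=1+\lceil n_0\delta/\beta\rceil$. If $\kappa>n_0$, put $w=\infty$. The proposed interval is
\begin{equation}\label{interval}
I(\bx)=[\hat f(\bx)-w,\ \hat f(\bx)+w].
\end{equation}
This is a split conformal prediction interval at the small level $\delta/\beta$. Lemma~\ref{l:interval} shows that it is a confidence interval at level $1-\alpha$. The noise level never has to be estimated.

\subsection{Certifying an Estimator with an Honest Forest}
Let $\bm\psi(\bZ)$ be a vector of features built from the leaves of a forest, using only the first two parts. Suppose that $B$ is an upper bound for the Frobenius norm of $\E\bm\psi\bm\psi^T$. With $\bm\zeta_i=S_i\bm\psi(\bZ_i)$, compute on the third part
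\begin{equation}\label{delta}
U=\frac{1}{n_0(n_0-1)}\sum_{i\ne j}\bm\zeta_i^T\bm\zeta_j,\qquad
\delta=\Big\{2\max(U,0)+\frac{8B}{n_0\beta}\Big\}^{1/2}.
\end{equation}
As in \citet{robins}, $U$ is an unbiased estimate of a quadratic functional, here $\|\E m\bm\psi\|^2$.

The forest is not required to contain a true tree. It is enough that most of the feature space can be tiled by leaves, taken from different trees, on each of which $r$ has constant sign. Since $f$ is constant on its own leaves, this can be arranged by treating $\hat f$ as one more splitting variable. No regularity of $\hat f$ is then needed.

\subsection{Three Constructions}\label{sec:constructions}
{\em Dyadic forest.} Suppose that $\bX$ has a density bounded by $b$. Let $L=\lceil2b/\beta\rceil$, and let $D$ be the smallest integer with $2^D\ge49^pL^2K$. Take all products of dyadic intervals that have volume $2^{-D}$. Cut each of them, multiplied by the range $[0,1]$ of $V$, into $L$ pieces of equal volume in increasing order of $\hat f$. Let $\bm\psi$ be an orthonormal basis, for Lebesgue measure, of the span of the indicators of these pieces. Use \eqref{delta} with $B=b\sqrt N$, where $N$ is the dimension of the span.

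\medskip
{\em Median forest.} This construction needs no assumption on the design. It is an adaptation of the range tree of \citet{bentley}. Let $D$ be the smallest nonnegative integer such that
\begin{equation}\label{DM}
2^D\ge24\cdot3^pKM/\beta,\qquad\text{where } M=\binom{D+p}{p}.
\end{equation}
Take $\nu2^D$ points from the second part, with $\nu=\lfloor n_02^{-D}\rfloor$. Grow one tree for each of the $M$ ways of writing $D=j_1+\cdots+j_{p+1}$ with nonnegative integers. Its first $j_1$ levels split on $x_1$, the next $j_2$ levels split on $x_2$, and so on; the last $j_{p+1}$ levels split on $\hat f$. Each split is placed at the lower median of the points in the node, so every leaf contains $\nu$ points. Let $\bm\psi$ list the functions $2^{D/2}1_C$ over all leaves $C$ of all the trees, and use \eqref{delta} with $B=2M2^{D/2}$.

\medskip
{\em Exhaustive search.} For large $p$, let $s_g(\bx)=1$ if $g(\bx)\ge\hat f(\bx)$ and $s_g(\bx)=-1$ otherwise. On the third part compute
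\begin{equation}\label{search}
\delta=\max_{g\in\cT_K}\frac1{n_0}\sum_iS_is_g(\bX_i)+\frac{C_0}{\beta}\Big\{\frac{K\log(2p)}{n_0}\Big\}^{1/2},
\end{equation}
where $C_0$ is the absolute constant in \eqref{vc} below.

Algorithm~\ref{alg} collects the steps.

\begin{algorithm}
\caption{An Honest Confidence Interval around a Given Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $K$ and $\alpha$, and divide the data into four parts.
\STATE Fit $\hat f$ on the first part.
\STATE Grow the dyadic forest, or grow the median forest on the second part. Skip this step for exhaustive search.
\STATE Compute $\delta$ from the residual signs of the third part, using \eqref{delta} or \eqref{search}.
\STATE Compute $w$ from the absolute residuals of the fourth part, and return \eqref{interval}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}
We work with the following conditions.

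\medskip
A1) The regression function $f$ belongs to $\cT_K$.

A2) The noise is independent of $\bX$. Its density is unknown, symmetric about zero and nonincreasing on $[0,\infty)$.

A3) The design has a density that is bounded above by a known constant $b\ge1$.

\medskip
Condition A2 includes $N(0,\sigma^2)$ noise with unknown $\sigma$, as well as noise without moments. Statements about length need a scale. We call the noise {\em regular} if A2 holds and its density lies between $1/10$ and $1$ on $[-1,1]$, as it does for $N(0,1)$. The optimal length at a tree $f_0$ is
\[
W(f_0)=\inf_I\,\sup\,\len(I).
\]
The infimum is over intervals that are honest under A1--A3. The supremum is over models with $f=f_0$, regular noise and a design that satisfies A3.

Throughout, $n\ge8$, $K\ge64$ and $\ell=\log_2K$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $b$. Define
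\[
\Psi_a(K,p)=\sqrt K\,(a\ell/p)^{(p-1)/2}.
\]

\begin{theorem}\label{t:main}
Let $f_0$ be any tree with at most $K^{1/200}$ leaves.
\begin{enumerate}
\item[(i)] If $p\le\ell$, then
\[
c\min\big[1,\{\Psi_{1/8}(K,p)/n\}^{1/2}\big]\le W(f_0)\le C\min\big[1,\{\Psi_C(K,p)/n\}^{1/2}\big].
\]
\item[(ii)] If $p\ge33\ell$, then
\[
c\min\big\{1,(K\log p/n)^{1/2}\big\}\le W(f_0)\le C\min\big\{1,(K\log p/n)^{1/2}\big\}.
\]
\item[(iii)] Let $K=\lfloor n^a\rfloor$ with $0<a<2$, and let $n\to\infty$. Then $W(f_0)=K^{1/4+o(1)}n^{-1/2}$ if and only if $p=o(\log K)$.
\end{enumerate}
\end{theorem}

The theorem follows from the next two results. The first shows that the upper bounds do not require knowledge of $f_0$. Write
\[
\Delta^2=\E\min\big[1,\{\hat f(\bX^*)-f(\bX^*)\}^2\big].
\]

\begin{theorem}\label{t:upper}
Assume A1 and A2, and let $\hat f$ be any estimator. In each case below, Algorithm~\ref{alg} satisfies \eqref{cover}, and the bound on its length holds when the noise is regular.
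\begin{enumerate}
\item[(i)] For the dyadic forest, under A3 and for $p\le\ell$,
\[
\len(I)\le C\big[\Delta+\{\Psi_C(K,p)/n\}^{1/2}\big].
\]
\item[(ii)] For the median forest, under any design, and provided that $\nu\ge(8p+12)\log(n/\beta)$,
\[
\len(I)\le C\sqrt M\,\big(\Delta+2^{D/4}n^{-1/2}\big).
\]
If $K\to\infty$, $p=o(\log K)$ and $K\le n^a$ for some $a<1$, the condition on $\nu$ holds eventually and the bound is $K^{o(1)}(\Delta+K^{1/4}n^{-1/2})$.
\item[(iii)] For exhaustive search, under any design and for any $p$,
\[
\len(I)\le C\big[\Delta+\{K\log(2p)/n\}^{1/2}\big].
\]
\end{enumerate}
\end{theorem}

For example, suppose that $f$ has $k$ leaves and a known bound, and that the noise is sub-Gaussian. The penalized least squares tree then has $\Delta^2=O\{k\log(np)/n\}$, without knowledge of $k$ \citep[Theorem~3.1]{xu}. For fixed $p$, the length in (i) therefore follows this estimation rate for every $k\ge\sqrt K(\log K)^{(p-1)/2}$. The next theorem rules out such a gain in high dimension, where the length at a constant function is already of order $(K\log p/n)^{1/2}$.

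\begin{theorem}\label{t:lower}
Let $f_0$ have at most $K^{1/200}$ leaves. Let $\Psi=\Psi_{1/8}(K,s)$ for any integer $1\le s\le p$, or let $\Psi=K\log p$ if $p\ge33\ell$. Then
\[
W(f_0)\ge c\min\{1,(\Psi/n)^{1/2}\}.
\]
Moreover, suppose that $I$ is honest over $\cT_K$ only for the uniform design and $N(0,1)$ noise. In that model, at $f=f_0$,
\[
\len(I)\ge c\min\{n^{-1/4},(\Psi/n)^{1/2}\}.
\]
\end{theorem}

When $\Psi\le\sqrt n$, the second statement shows that nothing is gained by knowing the design and the noise law. For fixed $p$, this covers all $K\le n^a$ with $a<1$.

The main difficulty is the bound $K\log p$. A random tree with independent leaf values has small marginal effects and low-order interactions, and when $p$ is only a multiple of $\log K$ they make the usual second moment argument fail. We choose the leaf signs jointly, by vector balancing, so that these effects are suppressed below every node at once. The details are in Appendix~\ref{app:high}.

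\section{Consequences and Extensions}\label{sec:ext}
\subsection{Intervals That Are Too Short}
An interval that beats the lower bound loses all of its coverage at some tree.

\begin{proposition}\label{p:zero}
Consider the uniform design with $N(0,1)$ noise, and let $f_0$ and $\Psi$ be as in Theorem~\ref{t:lower}. Let $0<\rho_n=o[\min\{n^{-1/4},(\Psi/n)^{1/2}\}]$. Suppose that, at $f=f_0$, the interval $I(\bX^*)$ lies within $\rho_n$ of $f_0(\bX^*)$ with probability tending to one. Then
\[
\inf_{f\in\cT_K}P\{f(\bX^*)\in I(\bX^*)\}\to0.
\]
\end{proposition}

This applies to fiducial, Bayesian and resampling intervals alike. In particular, it is tempting to combine consistent selection of the tree, as in \citet{whl}, with the usual standard error of a leaf mean. Any procedure that in this way stays within $O_p(n^{-1/2})$ of a fixed tree has worst-case coverage tending to zero as soon as $K\to\infty$.

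\subsection{Sparse Trees, Sums of Trees and Approximate Trees}
If the features that the whole tree uses are known to be few, their number takes the place of $p$, at a logarithmic cost.

\begin{proposition}\label{p:sparse}
Assume A1--A3, and suppose that $f$ depends on at most $s\le\min(p,\ell)$ features, which are unknown. There is an interval around any $\hat f$ that satisfies \eqref{cover} and, for regular noise,
\[
\len(I)\le C\big[\Delta+\{\Psi_C(K,s)(s\log p+\log n)/n\}^{1/2}\big].
\]
\end{proposition}

The transition also occurs in the additive model that underlies boosting and Bayesian additive regression trees.

\begin{proposition}\label{p:sum}
Let the design be uniform, and let $f$ be a sum of trees with at most $K$ leaves in total. Suppose that $|f|\le1$, $\E(\epsilon\mid\bX)=0$ and $\E(\epsilon^2\mid\bX)\le2$. If $K\to\infty$ and $p=o(\log K)$, any estimator with $|\hat f|\le1$ yields an interval that satisfies \eqref{cover} and
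\[
\len(I)\le C\big(\Delta+K^{1/4+o(1)}n^{-1/2}\big).
\]
The first bound of Theorem~\ref{t:lower} also holds at $f_0=0$ for intervals that are honest over this class.
\end{proposition}

Finally, A1 need only hold approximately. If $\E H(|f(\bX)-f_1(\bX)|)\le\eta$ for some $f_1\in\cT_K$, then the coverage statements of Theorem~\ref{t:upper} remain true when $\delta$ is replaced by $\delta+2\eta$. This is verified at the end of Appendix~\ref{app:upper}.

\section{Conclusion}\label{sec:conclude}
We have studied the length of confidence intervals that are valid over all regression trees of a given size. With $o(\log K)$ features, a forest can certify the accuracy of an arbitrary estimator, and the intervals adapt over a wide range of tree sizes. With $33\log_2K$ or more features, every honest interval must pay for all $K$ leaves, even at a constant function.

Some questions remain open. When $p/\log K$ converges to a small or moderate positive constant, the exponent of $K$ exceeds $1/4$, but we have not found its value. The numbers $33$ and $1/200$ have not been optimized. Our coverage is averaged over $\bX^*$ and is not pointwise. Lastly, the constants in Algorithm~\ref{alg} are conservative and exhaustive search is expensive, so further work is needed to obtain a practical procedure.

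\appendix
\section{Technical Details}
\subsection{Proof of Theorem~\ref{t:upper}}\label{app:upper}
Unless stated otherwise, expectations in this subsection are conditional on the first two parts of the data. Put $\Delta_1^2=\E\min\{1,r(\bX)^2\}$, whose unconditional mean is $\Delta^2$. For regular noise $H(t)\le2t$, so \eqref{m} gives $\E m^2\le4\Delta_1^2$.

\begin{lemma}\label{l:interval}
Under A2, if $\delta$ is a certificate then \eqref{interval} satisfies \eqref{cover}. If the noise is regular, then
$\E\min(1,2w)\le3\Delta_1+20(\E\delta/\beta+2/n_0)$.
\end{lemma}
\begin{proof}
Let $H_1$ be the distribution function of $|r(\bX)+\epsilon|$. It is continuous, and $H_1\le H$ because the noise is symmetric and unimodal. Given the first three parts, and if $\kappa\le n_0$, the variable $H_1(w)$ is the $\kappa$-th of $n_0$ uniform order statistics. Hence
\[
\E\{1/H_1(w)\}=n_0/(\kappa-1)\le\beta/\delta .
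\]
If $|r(\bX^*)|>w$, then $|m(\bX^*)|\ge H(w)\ge H_1(w)$. When \eqref{cert} holds, Markov's inequality therefore gives
\[
P\{\bZ^*\in\cG,\ |r(\bX^*)|>w\}\le\delta\,\E\{1/H_1(w)\}\le\beta,
\]
again given the first three parts. If $\kappa>n_0$, this probability is zero. The total probability of missing $f(\bX^*)$ is at most $2\beta+\beta+\beta=\alpha$.

If $\Delta_1^2>1/8$, the length bound is trivial. Otherwise $P(|r|\le1/2)\ge1/2$, so that $H_1(t)\ge t/10$ for $t\le1/2$. Thus $\min(1,2w)\le20H_1(w)$. Given the first three parts, the mean of $H_1(w)$ is at most $\kappa/(n_0+1)\le\delta/\beta+2/n_0$.
\end{proof}

\begin{lemma}\label{l:U}
Let $\bm\zeta_1,\ldots,\bm\zeta_{n_0}$ be iid, with $\theta=\|\E\bm\zeta\|^2$ and $\|\E\bm\zeta\bm\zeta^T\|_F\le B$. Then $\delta$ in \eqref{delta} satisfies
\[
P(\delta^2\ge\theta)\ge1-\beta,\qquad \E\delta^2\le4\theta+14B/(n_0\beta).
\]
\end{lemma}
\begin{proof}
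We have $\E U=\theta$, $\E(\bm\zeta^T\E\bm\zeta)^2\le B\theta$ and $\E(\bm\zeta_1^T\bm\zeta_2)^2\le B^2$. By the variance formula for $U$-statistics, the standard deviation of $U$ is at most $2(B\theta/n_0)^{1/2}+2B/n_0$. Chebyshev's inequality gives $\theta\le U+\theta/2+4B/(n_0\beta)$ with probability at least $1-\beta$. The same variance bound gives $\E\max(U,0)\le2\theta+3B/n_0$.
\end{proof}

For $\bm\zeta=S\bm\psi$ we have $\E\bm\zeta\bm\zeta^T=\Sigma:=\E\bm\psi\bm\psi^T$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{theta}
\sqrt\theta=\sup_{\|\bm a\|\le1}\E(m\,\bm a^T\bm\psi)\le(\|\Sigma\|_{\rm op}\,\E m^2)^{1/2}.
\end{equation}
Suppose that we can find a set $\cG$ and a function $s=\bm a^T\bm\psi$ such that
\begin{equation}\label{witness}
\|\bm a\|\le1,\qquad P(\bZ\notin\cG)\le\beta,\qquad s=1_{\cG}\,(1_{\{\hat f\le f\}}-1_{\{\hat f>f\}}).
\end{equation}
Then $\E(|m|1_{\cG})=\E(ms)\le\sqrt\theta$, and Lemma~\ref{l:U} shows that \eqref{cert} holds with probability at least $1-\beta$. We now construct $s$ for each forest.

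\medskip
{\bf Case 1: the dyadic forest.} Up to a null set, an interval $J$ is the disjoint union of its maximal dyadic subintervals $J'$. There are at most two of each length, so
\[
\sum_{J'}|J'|^{1/2}\le2|J|^{1/2}/(1-2^{-1/2})\le7|J|^{1/2}.
\]
Apply this to every side of every leaf $A$ of $f$. We obtain a partition of the cube into dyadic boxes $Q$, on each of which $f$ is constant, with
\[
\sum_Q|Q|^{1/2}\le7^p\sum_A|A|^{1/2}\le7^p\sqrt K .
\]
The boxes with $|Q|<2^{-D}$ therefore have total volume at most $7^p(K2^{-D})^{1/2}\le1/L$. Discard them, and subdivide the others into dyadic boxes of volume $2^{-D}$.

In each resulting box $f$ is constant, so at most one of its $L$ pieces meets both $\{\hat f\le f\}$ and $\{\hat f>f\}$. Discard these pieces too, and let $\cG$ be the union of those that remain. Then $P(\bZ\notin\cG)\le2b/L\le\beta$. The function $s$ in \eqref{witness} lies in the span of $\bm\psi$ and is bounded by one, so $\|\bm a\|\le1$.

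By A3, $\|\Sigma\|_{\rm op}\le b$ and $\|\Sigma\|_F\le b\sqrt N$. Hence $\delta$ is a certificate. Since $D\le\ell+6p+C$ and $p\le\ell$,
\[
N\le L\,2^D\binom{D+p-1}{p-1}\le CK(C\ell/p)^{p-1}.
\]
Part (i) follows from Lemmas~\ref{l:interval} and~\ref{l:U} and \eqref{theta}.

\medskip
{\bf Case 2: the median forest.} Here a box means a product of intervals in the $p+1$ orders used for splitting. Every leaf is a box whose $2p+2$ endpoints are sample points or infinite.

We first show that, except on an event of probability $\beta/n$,
\begin{equation}\label{mass}
P(\bZ\in C)\le4\cdot2^{-D}\quad\text{for every leaf }C.
\end{equation}
Fix the indices of the endpoints, and condition on those points. At least half of the $\nu2^D$ points remain. If the box has probability above $4\cdot2^{-D}$, the number of remaining points in it is binomial with mean at least $2\nu$. It is then at most $\nu$ with probability at most $e^{-\nu/4}$. There are at most $n^{2p+2}$ choices of endpoints, and $n^{2p+2}e^{-\nu/4}\le\beta/n$. This proves \eqref{mass}.

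Next consider a forest of this type with $q$ orders and depth $D$. We claim that every box is a disjoint union of leaves, together with a remainder that is covered by at most $3^q\binom{D+q-1}{q-1}$ leaves. To see this, look at the tree that splits only on the first order. An interval in that order is a disjoint union of at most two nodes at each depth $i=0,\ldots,D$, and a remainder covered by two leaves. This proves the claim for $q=1$. For $q\ge2$, apply the induction hypothesis within each such node to the forest of depth $D-i$ on the other orders. The number of covering leaves is at most
\[
2+2\sum_{i=0}^D3^{q-1}\binom{D-i+q-2}{q-2}\le3^q\binom{D+q-1}{q-1}.
\]

The sets $A\cap\{\hat f\le f\}$ and $A\cap\{\hat f>f\}$, for the leaves $A$ of $f$, are at most $2K$ disjoint boxes. Apply the claim to each of them with $q=p+1$, and let $\cG$ be the union of the disjoint leaves obtained. By \eqref{DM} and \eqref{mass},
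\[
P(\bZ\notin\cG)\le2K\cdot3^{p+1}M\cdot4\cdot2^{-D}\le\beta .
\]
There are at most $2^D$ disjoint leaves, since each contains $\nu$ of the points. The function $s$ has coefficient $\pm2^{-D/2}$ on each, so \eqref{witness} holds.

The matrix $\Sigma$ has nonnegative entries, row sums $2^DM\,P(\bZ\in C)\le4M$, and trace $M2^D$. Thus $\|\Sigma\|_{\rm op}\le4M$ and $\|\Sigma\|_F\le2M2^{D/2}$. Hence $\delta$ is a certificate, and the length bound follows as in Case~1. The failure of \eqref{mass} adds at most $1/n$ to $\len(I)$. If $p=o(\ell)$, then \eqref{DM} gives $D=\{1+o(1)\}\ell$ and $M=K^{o(1)}$. This proves (ii).

\medskip
{\bf Case 3: exhaustive search.} We count the sign patterns of $s_g$ on $v$ points; see \citet{leboeuf} for related counts. A pattern is determined by the shape of the tree, its splitting variables, and the numbers of points with $s_g=1$ and with $s_g=-1$ in each leaf. Indeed, these numbers determine how many points go left at each node, and hence which ones. Within a leaf, the points with $s_g=1$ are those with the smallest values of $\hat f$. Allowing empty leaves, there are thus at most $(4p)^K\binom{v+2K}{2K}$ patterns.

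If this number is at least $2^v$, then $v/K\le\log_2(4p)+2\log_2\{e(1+v/(2K))\}$. So the functions $Ss_g(\bX)$ have VC dimension at most an absolute constant times $K\log(2p)$. For $\{\pm1\}$-valued functions of VC dimension $v$, the expected uniform deviation of sample means is at most an absolute constant times $(v/n_0)^{1/2}$ \citep[Theorem~8.3.23]{vershynin}. Hence
\begin{equation}\label{vc}
\E\sup_{g\in\cT_K}\Big|\frac1{n_0}\sum_iS_is_g(\bX_i)-\E(ms_g)\Big|\le C_0\Big\{\frac{K\log(2p)}{n_0}\Big\}^{1/2}.
\end{equation}
Now $\E(ms_g)\le\E|m|$, with equality at $g=f$. By Markov's inequality, \eqref{search} is a certificate, with $\cG$ the whole space. Also $\E\delta\le2\Delta_1+C\{K\log(2p)/n\}^{1/2}$ for regular noise. Lemma~\ref{l:interval} gives (iii). \qed

\medskip
For the remark on approximate trees, construct $s$ from $f_1$ in place of $f$. Where $ms<0$, the value of $\hat f$ lies between $f$ and $f_1$, so $|m|\le H(|f-f_1|)$. Therefore $\E(|m|1_{\cG})\le\E(ms)+2\eta$, and $\delta+2\eta$ is a certificate.

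\subsection{Proof of Theorem~\ref{t:lower} and Proposition~\ref{p:zero}}\label{app:lower}
We use the second moment method \citep{ingster}. The design is uniform, and $\ip{\cdot}{\cdot}$ is the inner product of $L^2([0,1]^p)$.

Let $\phi$ be the standard normal density, and let $\phi_\rho(y)=\{\phi(y-\rho)+\phi(y+\rho)\}/2$ for $0<\rho\le1$. This density is symmetric and unimodal, and it is at least $\phi(1)/2>1/10$ on $[-1,1]$. It is therefore regular. Let $P_0$ be the law of the data and $\bX^*$ when $f=f_0$ and the noise has density $\phi_\rho$. For a function $g$ with values in $\{\pm1\}$, let $P_g$ be the law when $f=f_0+\rho g$ and the noise is $N(0,1)$.

\begin{lemma}\label{l:prior}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $n\rho^2\le c_\eta\Psi$, there is a random $\{\pm1\}$-valued function $g$ such that $f_0+\rho g\in\cT_K$ and $\chi^2(\E P_g,P_0)\le\eta$.
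\end{lemma}

We first deduce the stated results. Let $\mathcal A$ be the event that $I(\bX^*)$ contains at least one of the two numbers $f_0(\bX^*)\pm\rho$. If $I$ is honest, then $P_g(\mathcal A)\ge1-\alpha$ for every $g$ in the support of the prior. Hence $P_0(\mathcal A)\ge1-\alpha-\sqrt\eta$. Under $P_0$, the interval also contains $f_0(\bX^*)$ with probability at least $1-\alpha$. It follows that
\[
P_0\{|I(\bX^*)|\ge\rho\}\ge1-2\alpha-\sqrt\eta .
\]
Taking $\eta$ small and $\rho^2=\min(1,c_\eta\Psi/n)$ proves the first bound.

Let $P_0'$ be the law with $f=f_0$ and $N(0,1)$ noise. Then
\[
\chi^2(P_0,P_0')=\cosh^n(\rho^2)-1\le e^{n\rho^4/2}-1 .
\]
If $n\rho^4$ is also small, we may replace $P_0$ by $P_0'$ in the argument above. This proves the second bound.

For Proposition~\ref{p:zero}, take $\rho=2\rho_n$. The total variation distance between $\E P_g$ and $P_0'$ then tends to zero, and $P_0'(\mathcal A)\to0$. Thus $\E P_g(\mathcal A)\to0$. Under $P_g$, coverage implies $\mathcal A$, which proves the proposition.

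\medskip
{\em Proof of Lemma~\ref{l:prior}.} The likelihood ratio of $P_g$ to $P_0$ for one observation is $1+g(\bx)\tanh[\rho\{y-f_0(\bx)\}]$. Under $\phi_\rho$, the variable $\tanh(\rho\epsilon)$ has mean zero and variance $v\le\min(1,2\rho^2)$. With $g'$ an independent copy of $g$,
\begin{equation}\label{chi}
1+\chi^2(\E P_g,P_0)=\E(1+v\ip{g}{g'})^n\le\E\exp(nv\ip{g}{g'}).
\end{equation}

Let $G\ge K^{1/200}$ be an integer. Cut each leaf $A$ of $f_0$ into $\lfloor G|A|\rfloor+1$ equal slabs. This gives at most $2G$ boxes, each of volume at most $1/G$. Let $\gamma$ be a random $\{\pm1\}$-valued tree with at most $K/(2G)$ leaves, such that $-\gamma$ has the same law as $\gamma$. Define $g$ by placing an independent rescaled copy of $\gamma$ on each box. Then $f_0+\rho g\in\cT_K$.

Put $\cM(t)=\E\exp(t\ip{\gamma}{\gamma'})$. By symmetry, $\cM$ is at least one and is nondecreasing for $t\ge0$. So \eqref{chi} gives
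\begin{equation}\label{blocks}
1+\chi^2(\E P_g,P_0)\le\cM(2n\rho^2/G)^{2G}.
\end{equation}
It remains to choose $G$ and $\gamma$.

\medskip
{\bf Case 1:} $\Psi=\Psi_{1/8}(K,s)$. Let $u=\lfloor(\ell-1)/2\rfloor$ and $G=2^u$, so that $u\ge\ell/4$ and $G\ge(K/8)^{1/2}$. If $s>u$, the claim is weaker than the claim for $s=1$. Assume therefore that $s\le u$, and put $d=u-s$.

Choose uniformly one of the $T=\binom{u-1}{s-1}$ vectors $(j_1,\ldots,j_s)$ of nonnegative integers with sum $d$. Divide the cube into the $2^d$ dyadic boxes with sides $2^{-j_1},\ldots,2^{-j_s}$ in the first $s$ coordinates. On each box, let $\gamma$ be an independent random sign times the product of the $s$ Haar functions of these sides, normalized to take values $\pm1$. This tree has $2^u\le K/(2G)$ leaves.

Different vectors $(j_1,\ldots,j_s)$ give orthogonal functions. Hence, if $t^2\le2^d$,
\[
\cM(t)=1+\frac{\{\cosh(t2^{-d})\}^{2^d}-1}{T}\le1+\frac{t^2}{2^dT}.
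\]
Note that $T\le G$. If $t^2\le\eta2^dT/(4G)$, it follows that $\cM(t)^{2G}\le e^{\eta/2}\le1+\eta$. For $t=2n\rho^2/G$, this condition reads
\[
n\rho^2\le\tfrac14\sqrt\eta\,G\,(T/2^s)^{1/2}.
\]
Since $T\ge(u/s)^{s-1}\ge\{\ell/(4s)\}^{s-1}$, the right side is at least $\sqrt\eta\,\Psi_{1/8}(K,s)/16$.

\medskip
{\bf Case 2:} $\Psi=K\log p$ and $p\ge33\ell$. We use the following lemma, which is proved in Appendix~\ref{app:high}.

\begin{lemma}\label{l:high}
There are absolute constants $c_1,C_1>0$ with the following property. Let $p=32d+q$ with integers $d\ge0$ and $q\ge1$. There is a symmetric random $\{\pm1\}$-valued tree $\gamma$ with $2^{d+1}$ leaves such that
\[
\log\cM(\lambda2^d)\le C_1\,\lambda^2e^\lambda q^{-1/2}\,e^{-d/200}
\]
whenever $\lambda\ge0$ and $\lambda^2e^\lambda q^{-1/2}\le c_1$.
\end{lemma}

Take $G=\lceil K^{1/200}\rceil$, and let $d$ be the largest integer with $2^{d+2}G\le K$. Then $2^dG>K/8$ and $Ge^{-d/200}\le3$. Also $q=p-32d\ge p/33\ge6$, so that $\log q\ge(\log p)/3$.

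Put $\lambda=\eta'\log q$ with $\eta'\le1/4$. Then $\lambda^2e^\lambda q^{-1/2}\le\eta'^2(\log q)^2q^{-1/4}\le9\eta'^2$. For $\eta'$ small enough, depending only on $\eta$, Lemma~\ref{l:high} gives $\cM(\lambda2^d)^{2G}\le1+\eta$. By \eqref{blocks}, it suffices that $2n\rho^2\le\lambda2^dG$. This holds when $n\rho^2\le\eta'K(\log p)/48$. \qed

\subsection{Proof of Lemma~\ref{l:high}}\label{app:high}
Constants in this subsection are absolute. We use the following theorem of \citet{bansal}, which is Theorem~1.3 in the arXiv version. For any vectors $z_1,\ldots,z_k$ of norm at most one in a Euclidean space, there are random signs $\xi_1,\ldots,\xi_k$ such that
\begin{equation}\label{gs}
\E\exp\Big\langle y,\sum_i\xi_iz_i\Big\rangle\le\exp(20\|y\|^2)\quad\text{for all }y.
\end{equation}
Multiplying all the signs by one more independent random sign makes their law symmetric and preserves \eqref{gs}. The use of this theorem to reduce the variance of random signs in chosen directions comes from the work of \citet{harshaw} on experimental design.

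\medskip
{\bf Step 1: the tree.} Let $\chi_i(\bx)=1$ if $x_i>1/2$ and $\chi_i(\bx)=-1$ otherwise. Divide the features into groups $\mathcal I_1,\ldots,\mathcal I_d$ of size $32$ and a group $\mathcal I_0$ of size $q$.

Let $T$ be a complete binary tree whose root has height $d$ and whose leaves have height $0$. Each node of height $j\ge1$ splits at $1/2$ on a feature drawn uniformly from $\mathcal I_j$. Each leaf $A$ receives a label $i(A)$ drawn uniformly from $\mathcal I_0$. All these choices are independent. We shall take
\[
\gamma=\sum_A\xi_A1_A\chi_{i(A)},
\]
with signs $\xi_A$ specified in Step~2. This is a $\{\pm1\}$-valued tree with $2^{d+1}$ leaves.

Let $\mathcal E_j$ be the span of $1$ and $\{\chi_i:i\in\mathcal I_j\}$ for $j\ge1$. Let $\mathcal E_0$ be the span of $\{\chi_i:i\in\mathcal I_0\}$. Put $\mathcal H_j=\mathcal E_j\otimes\cdots\otimes\mathcal E_0$. Products of the listed functions form an orthonormal basis of $\mathcal H_j$. The degree of such a product is its number of nonconstant factors from $\mathcal E_1,\ldots,\mathcal E_j$. Let $\Pi_{j,s}$ be the projection of $\mathcal H_j$ onto degree $s$. It has rank $q\binom js32^s$.

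For a node $v$ of height $j$, let $u_v=2^{(d-j)/2}1_v$. This is a product of factors $(1\pm\chi_i)/\sqrt2$, one from each of $\mathcal E_d,\ldots,\mathcal E_{j+1}$. For the nodes of a given height in one tree, the $u_v$ are orthonormal. So are the vectors $e_A=u_A\chi_{i(A)}\in\mathcal H_d$. If the leaf $A$ lies below $v$, then $e_A=u_v\otimes e_{A,j}$ with $e_{A,j}\in\mathcal H_j$. Expanding the product gives
\begin{equation}\label{profile}
\|\Pi_{j,s}e_{A,j}\|^2=2^{-j}\binom js .
\end{equation}

\medskip
{\bf Step 2: the signs.} Define
\[
\Lambda_j=\sum_{s\le j/10}\Pi_{j,s},\qquad N_j=\sum_{s\le j/10}\binom js,\qquad\omega_j=\frac1{(j+1)(j+2)} .
\]
The entropy bound for binomial sums gives $N_j\le2^{0.47j}$. On $\mathcal H_d$, consider the operator
\[
\Gamma=\sum_{j=0}^d\frac{\omega_j2^j}{N_j}\,(\mathrm{Id}\otimes\Lambda_j).
\]
It is diagonal in the product basis, and the term $j=0$ shows that $\Gamma\succeq\mathrm{Id}/2$. By \eqref{profile}, $\ip{e_A}{\Gamma e_A}=\sum_j\omega_j\le1$. Given the tree and its labels, draw the signs by applying \eqref{gs} to the vectors $\Gamma^{1/2}e_A$.

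Let $J:\mathbb R^{2^d}\to\mathcal H_d$ be the isometry with columns $e_A$. Put
\[
F=J\xi=2^{d/2}\gamma,\qquad\Omega=J(J^T\Gamma J)^{-1}J^T .
\]
For $h\in\mathcal H_d$, take $y=\Gamma^{1/2}\Omega h$ in \eqref{gs}. Since $J^T\Gamma\Omega=J^T$ and $\Omega\Gamma\Omega=\Omega$, we obtain
\begin{equation}\label{subg}
\E_\xi\exp\ip hF\le\exp(20\ip h{\Omega h}).
\end{equation}
Moreover,
\begin{equation}\label{Omega}
\Omega\preceq2\sum_Ae_Ae_A^T,\qquad\Omega\preceq\Gamma^{-1}.
\end{equation}
The first inequality holds because $\Gamma\succeq\mathrm{Id}/2$. The second holds because $\Gamma^{1/2}\Omega\Gamma^{1/2}$ is an orthogonal projection.

Primes will refer to an independent copy of the whole construction. We must bound $\cM(\lambda2^d)=\E\exp(\lambda\ip F{F'})$. We average in turn over the signs and labels of $F$, over the signs of $F'$, and over $T$.

\medskip
{\bf Step 3: the signs and labels of $F$.} Fix $T$ and $F'$. For $i\in\mathcal I_0$, let $c_{A,i}=\ip{u_A\chi_i}{F'}$. This is the average of $\chi_i\gamma'$ over $A$, so $|c_{A,i}|\le1$. We have
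\[
\ip F{F'}=\sum_A\xi_Ac_{A,i(A)},\qquad\sum_{A,i}c_{A,i}^2=\|P_TF'\|^2,
\]
where $P_T=\sum_Au_Au_A^T\otimes\mathrm{Id}_{\mathcal E_0}$ is a projection.

Let $\varphi(y)=40y^2$ for $|y|\le1$, and $\varphi(y)=|y|$ otherwise. Bound the terms with $\lambda|c_{A,i(A)}|>1$ by their absolute values, and apply \eqref{subg} and \eqref{Omega} to the others. This gives
\[
\E_\xi\exp(\lambda\ip F{F'})\le\prod_A\exp\varphi(\lambda c_{A,i(A)}).
\]
The labels are independent and uniform, and $e^{\varphi(y)}-1\le Cy^2e^{|y|}$. Averaging over the labels therefore gives the bound
\begin{equation}\label{step3}
\exp(\tau\|P_TF'\|^2),\qquad\text{where }\tau=C\lambda^2e^\lambda/q .
\end{equation}

\medskip
{\bf Step 4: the signs of $F'$.} Let $\mathcal N$ be a standard normal vector in $\mathcal H_d$. By \eqref{subg},
\[
\E_{\xi'}\exp(\tau\|P_TF'\|^2)=\E_{\mathcal N}\E_{\xi'}\exp(\sqrt{2\tau}\ip{P_T\mathcal N}{F'})\le\E_{\mathcal N}\exp(40\tau\ip{\mathcal N}{P_T\Omega'P_T\mathcal N}).
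\]
The eigenvalues of $P_T\Omega'P_T$ lie in $[0,2]$, and $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. If $\tau\le1/320$, the last expression is thus at most
\begin{equation}\label{step4}
\exp\{80\tau\tr(\Omega'P_T)\}.
\end{equation}

\medskip
{\bf Step 5: the overlap below a node.} Fix $\Omega'$. For any possible node $v$ of $T$ with height $j$, define
\[
\mu(v)=\sum_{s=0}^j32^{-s}\tr\{\Omega'(u_vu_v^T\otimes\Pi_{j,s})\}\ge0 .
\]
Then $\tr(\Omega'P_T)=\sum_A\mu(A)$.

Suppose that $v$ splits on $\chi_i$ into $v_+$ and $v_-$. The projections onto $(1+\chi_i)/\sqrt2$ and $(1-\chi_i)/\sqrt2$ add up to the projection onto the span of $1$ and $\chi_i$. Averaged over $i\in\mathcal I_j$, this operator acts on $\mathcal E_j$ as $1$ on the constants and as $1/32$ on their complement. Consequently,
\begin{equation}\label{mart}
\E\{\mu(v_+)+\mu(v_-)\mid v\}=\mu(v).
\end{equation}

We bound the traces in two ways. Let $v'$ range over the nodes of height $j$ in $T'$, each of which has $2^j$ leaves below it. The first part of \eqref{Omega}, together with \eqref{profile} and Bessel's inequality, gives
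\begin{equation}\label{tr1}
\tr\{\Omega'(u_vu_v^T\otimes\Pi_{j,s})\}\le2\sum_{v'}\ip{u_v}{u_{v'}}^2\binom js\le2\binom js .
\end{equation}
For $s\le j/10$, the range of $u_vu_v^T\otimes\Pi_{j,s}$ lies in the range of $\mathrm{Id}\otimes\Lambda_j$. The latter is invariant under $\Gamma$, and on it $\Gamma$ is at least $\omega_j2^j/N_j$. The second part of \eqref{Omega} then gives
\begin{equation}\label{tr2}
\tr\{\Omega'(u_vu_v^T\otimes\Pi_{j,s})\}\le\frac{N_j}{\omega_j2^j}\,q\binom js32^s .
\end{equation}

By \eqref{tr1}, the degrees $s>j/10$ contribute to $\mu(v)$ at most
\[
2\sum_{s>j/10}\binom js32^{-s}\le2\,(9/32)^{j/10}(1+1/9)^j\le2\,(0.98)^j .
\]
The degrees $s\le j/10$ contribute at most $2(33/32)^j$ by \eqref{tr1}, and at most $q\,\omega_j^{-1}2^{-0.06j}$ by \eqref{tr2}. The geometric mean of these two bounds is at most $\sqrt{2q}\,(j+2)e^{-0.0054j}$. Therefore every possible node of height $j$ satisfies
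\begin{equation}\label{aj}
\mu(v)\le a_j:=C\sqrt q\,e^{-j/200}.
\end{equation}

\medskip
{\bf Step 6: the tree $T$.} Let $\mu_j$ be the sum of $\mu(v)$ over the nodes of $T$ with height $j$. Given these nodes, the variables $\mu(v_+)+\mu(v_-)$ are independent and lie in $[0,2a_{j-1}]$. Use \eqref{mart} and the inequality $e^y\le1+y+y^2$ for $0\le y\le1$. Whenever $t\ge0$ and $2ta_{j-1}\le1$, we get
\[
\E\{\exp(t\mu_{j-1})\mid\text{the splits above height }j\}\le\exp\{t(1+2ta_{j-1})\mu_j\}.
\]

Put $t_0=80\tau$ and $t_j=t_{j-1}(1+2t_{j-1}a_{j-1})$. Since $\sum_ja_j\le C\sqrt q$, we can choose $c_1$ so small that $\tau\le1/320$ and $8t_0\sum_ja_j\le1$. By induction, $t_j\le t_0\exp(4t_0\sum_ia_i)\le2t_0$ for all $j$. The last display can thus be applied at every height, and it gives
\[
\E_T\exp\{80\tau\tr(\Omega'P_T)\}=\E_T\exp(t_0\mu_0)\le\exp(2t_0\mu_d)\le\exp(160\tau a_d).
\]
This bound does not depend on $\Omega'$. Combining it with \eqref{step3}, \eqref{step4} and \eqref{aj} proves the lemma. \qed

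\subsection{Proof of Theorem~\ref{t:main}}
For the upper bounds in (i) and (ii), apply Theorem~\ref{t:upper} with $\hat f=f_0$. The interval is honest for this choice, as for any other, and $\Delta=0$ at $f=f_0$. The lower bounds are contained in Theorem~\ref{t:lower}.

For (iii), suppose first that $p=o(\ell)$. Then $\Psi_C(K,p)=K^{1/2+o(1)}$, and Theorem~\ref{t:lower} with $s=1$ gives the matching lower bound. Otherwise $p\ge\eta\ell$ along a subsequence, for some $\eta\in(0,1/16]$. With $s=\lfloor\eta\ell\rfloor$, we have $\Psi_{1/8}(K,s)\ge\sqrt K\,2^{(s-1)/2}\ge K^{(1+\eta)/2}/2$. Along that subsequence, $W(f_0)$ exceeds $K^{1/4}n^{-1/2}$ by a positive power of $n$. \qed

\subsection{Proofs of Propositions~\ref{p:sparse} and~\ref{p:sum}}
{\em Sparse trees.} Let $R$ be the smallest odd integer above $4\log(np^s/\beta)$. Divide the third part into $R$ groups of size $n_1=\lfloor n_0/R\rfloor$. If $n_1<2$, report the whole line; the asserted bound is then trivial. Otherwise, for each set of $s$ features, build the dyadic forest on those features and on $\hat f$. Compute \eqref{delta} in each group, and take the median over the groups. Let $\delta$ be the largest of these medians.

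By Hoeffding's inequality, if $R$ independent events each have probability at most $1/8$, then half of them occur with probability at most $e^{-R/4}$. Since $\beta<1/8$, applying this to a set that contains the active features shows that $\delta$ is a certificate.

For regular noise, Lemma~\ref{l:U} bounds the mean square of every group statistic by $t=C\{\Delta_1^2+\Psi_C(K,s)/n_1\}$. Each of them thus exceeds $\sqrt{8t}$ with probability at most $1/8$. Hence $\delta^2\le8t$ except with probability $p^se^{-R/4}\le1/n$. The proof of Lemma~\ref{l:interval}, applied given the first three parts, now gives the length bound. \qed

\medskip
{\em Sums of trees.} The argument uses the localization of Haar functions, in the manner of \citet{roth}. In one dimension, give the constant function level $0$, and give level $j\ge1$ to the Haar functions whose supports have length $2^{1-j}$. The level $j$ component of the indicator of an interval is supported on a set of measure at most $4\cdot2^{-j}$.

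Let $\Pi$ be the projection onto the products of such functions with total level at most $D$. Its rank $N$ is at most $2^D\binom{D+p}{p}$. Since $f$ is a linear combination of $K$ indicators of boxes, $f=\Pi f$ outside a set of measure at most
\[
K4^p\sum_{k>D}\binom{k+p-1}{p-1}2^{-k}\le K4^p(2z)^{-D}(1-z)^{-p},\qquad\tfrac12<z<1 .
\]
Choose the smallest $D$ that makes the left side at most $\beta$. Taking $z$ close to one shows that $D\le\{1+o(1)\}\ell$ when $p=o(\ell)$. Hence $N\le K^{1+o(1)}$.

Let $\bm\psi$ be an orthonormal basis for the range of $\Pi$, and apply Lemma~\ref{l:U} to $\bm\zeta=\{Y-\hat f(\bX)\}\bm\psi(\bX)$. Here $\theta=\|\Pi r\|^2\le4\Delta_1^2$. The conditional second moment of the residual is at most $6$, so we may take $B=6\sqrt N$. Report the interval $\Pi\hat f(\bx)\pm\delta/\sqrt\beta$.

Outside the exceptional set, $f-\Pi\hat f=\Pi r$. When $\delta^2\ge\theta$, Markov's inequality gives $P\{|\Pi r(\bX^*)|>\delta/\sqrt\beta\}\le\beta$. The coverage is thus at least $1-3\beta$, and Lemma~\ref{l:U} gives the length bound. Finally, when $f_0=0$, the models $P_0$ and $P_g$ of Appendix~\ref{app:lower} belong to the present class. The proof of the lower bound therefore applies unchanged. \qed

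\end{document}
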